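# VC Dimensions and Sample Complexity of Principal Component Analysis with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract** Principal component analysis of incomplete data fits a $k$-dimensional affine subspace of $\mathbb R^d$ by least squares on the observed entries. We study this method when each vector lacks at most $m$ entries, with no assumption on how these are selected. Put $\mu=\min\{m,d-k\}$ and $\ell=\log(2+\min\{k,\mu\})$. We prove that the associated set system has VC dimension of order $(k+1)(d-k)\ell$, which can exceed the number of parameters by an unbounded factor. For $k,m\ge1$, data in the unit ball and subspaces meeting that ball, we prove that the worst-case uniform convergence rate of the mean square distance on $n$ samples has order $\min\{1,\sqrt{k\mu\ell/n}\}$. The required sample size is thus bounded independently of $d$. If also $d\ge2k$, no learning rule beats this rate in worst-case excess risk by more than a factor $O(\ell^2)$. Finally, we determine the minimax rate for predicting a bounded missing entry, in absolute error, as well as the best subspace does.

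**Keywords** VC dimensions · Principal component analysis · Missing data · Warren's bound · Induced matchings

## 1 Introduction

A vector $x\in\mathbb R^d$ whose entries in a set $S$ are missing can be identified with the set of its possible completions,
$$F=x+\operatorname{span}\{e_i:i\in S\},$$
as in [7]. We call $F$ a *record*, and we call a $k$-dimensional affine subspace a *$k$-flat*. Given records $F_1,\dots,F_n$, principal component analysis (PCA) with missing entries looks for a $k$-flat $H$ that makes
$$R_n(H)=\frac1n\sum_{i=1}^n\operatorname{dist}(F_i,H)^2\tag{1}$$
small. Here $\operatorname{dist}(F,H)$ is the Euclidean distance between the two flats, that is, the least-squares residual on the observed coordinates. See [4] for algorithms.

Suppose that the records are drawn independently from a distribution $P$, and put $R(H)=\mathbb E\operatorname{dist}(F,H)^2$. We ask how many records are needed before $R_n$ is a reliable substitute for $R$, whatever $P$ is. For complete data, Akama, Irie, Kawamura and Uwano [1] approached this question through the VC dimension.

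**Definition 1.1** A class of sets *shatters* a finite set $X$ if its intersections with $X$ include all subsets of $X$. Its *VC dimension* is the supremum of the sizes of the sets that it shatters.

**Definition 1.2** Let $0\le k<d$ and $0\le m\le d$. On the set of records in $\mathbb R^d$ with at most $m$ missing entries, let $\mathcal C^d_{k,m}$ be the class of the sets $\{F:\operatorname{dist}(F,H)\le r\}$, where $H$ is a $k$-flat and $r\ge0$.

The main theorem of [1] says that $\operatorname{VCdim}(\mathcal C^d_{k,0})$ has the order of $(k+1)(d-k)$, the number of parameters of $H$. For complete data in the unit ball there is also a convergence rate $O(\sqrt{k/n})$, free of $d$ [15]. We determine what becomes of both results when entries are missing.

The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ are absolute. Throughout,
$$\mu=\min\{m,d-k\},\qquad \nu=\min\{k,\mu\},\qquad \ell=\log(2+\nu).$$
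Our first result (Theorems 2.5 and 4.1) is that, for all $d$, $k$ and $m$,
$$\operatorname{VCdim}(\mathcal C^d_{k,m})\asymp(k+1)(d-k)\,\ell.\tag{2}$$

For the second, let $k,m\ge1$. Let $\mathcal P$ be the set of distributions on records that have at most $m$ missing entries and meet the unit ball. Let $\mathcal H$ be the set of $k$-flats that meet the unit ball. We prove (Theorems 2.6 and 4.3) that, for every $n\ge1$,
$$\sup_{P\in\mathcal P}\ \mathbb E\sup_{H\in\mathcal H}|R_n(H)-R(H)|\ \asymp\ \min\Bigl\{1,\sqrt{\frac{k\mu\ell}{n}}\Bigr\}.\tag{3}$$
So $O(km\log(2+\min\{k,m\})/\varepsilon^2)$ records give accuracy $\varepsilon$ in every ambient dimension. The upper bound allows the missing positions to depend on the vector in any way. The lower bound holds even when they are independent of it.

By (3), minimizing $R_n$ over $\mathcal H$ gives an excess risk of at most the same order. When $d\ge2k$, we show that no learning rule does better by more than a factor $O(\ell^2)$ (Theorem 5.2). We do not close this last logarithmic gap. For the related task of predicting a bounded missing entry in absolute error, we obtain the exact minimax order, $\min\{1,\sqrt{k(d-k)\ell/n}\}$ (Theorem 5.3).

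Much of the statistical work on PCA with missing entries [6, 9, 13, 19] aims at the principal subspace of the complete vector, and therefore assumes a random mechanism for the missing positions. Our target, the best fit to the observed entries, needs no such assumption. Distribution-free bounds for matrix completion [10, 16] concern entries sampled from one fixed matrix, rather than new records. The upper bound in (2) follows the method of Warren [18] and Goldberg and Jerrum [8], with the parametrization of [1]. To our knowledge, the lower bound in (2) and both bounds in (3) are new.

VC dimensions that exceed the number of parameters by a logarithm are known for neural networks [14]. Here the mechanism is different. In Sect. 2, the missing positions select a long path in a matrix of complex phases, and the residual measures the product of the phases along it. The construction combines Lindström's coin-weighing idea [12] with the dense graphs of Alon, Moitra and Sudakov [2].

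Section 3 counts sign sequences of least-squares solutions. In Sect. 4 we remove the dimension by writing the loss exactly as an average of losses in $\mathbb R^{k+m+1}$, where (2) applies. Random projections have been used before for margin classifiers [3] and for fitting flats [11]. Ours has too few dimensions to preserve distances, and only an identity for the mean is used. Section 5 treats arbitrary learning rules.

## 2 The Lower Bounds

All subspaces constructed here are linear. It suffices to construct them with dimension at most $k$ and codimension at most $d-k$. Indeed, we can append coordinate axes that lie in the subspace or are orthogonal to it, and observe the new coordinates as zero. We also use complex coordinates, each of which counts as two real ones.

A coordinate that is multiplied by a large number and observed as zero acts as a linear constraint.

**Lemma 2.1** *Let $C$ and $A$ be matrices with the same number of columns. As $\Lambda\to\infty$,*
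$$\min_u\bigl(\Lambda^2\|Cu\|^2+\|Au-y\|^2\bigr)\longrightarrow\min_{Cu=0}\|Au-y\|^2 .$$
*If $A$ is injective on $\ker C$, the minimizers are unique and converge as well.*

*Proof* Write a minimizer on the left as $u_0+u_1$, with $u_0\in\ker C$ and $u_1\perp\ker C$. Comparison with $u=0$ gives $\Lambda\|Cu_1\|\le\|y\|$, so $u_1\to0$. Moreover, $Au_0$ is the orthogonal projection of $y-Au_1$ onto $A(\ker C)$. Both claims follow. □

The next lemma stores about $D\log D$ bits in $D$ angles. Its sets are of the kind used in [12].

**Lemma 2.2** *Let $D=2^L$ with $L\ge1$. A set $Z$ of size $D$ has a family $\mathcal T$ of at least $DL/4$ nonempty subsets with the following property. For every $\sigma\in\{\pm1\}^{\mathcal T}$ there is $\varphi\in\mathbb R^Z$ such that*
$$\sigma_T\cos\Bigl(\sum_{z\in T}\varphi_z\Bigr)\ge\frac12\qquad(T\in\mathcal T).$$

*Proof* Take $Z=\{0,1\}^L$. For each nonempty $S\subseteq\{1,\dots,L\}$ and each integer $0\le j\le(|S|-1)/2$, choose $4^j$ points of $\{0,1\}^S$ that have an even number of zeros. Let $T_{S,j}$ consist of those $z$ whose restriction to $S$ is a chosen point. There are at least $\sum_S|S|/2=DL/4$ pairs $(S,j)$.

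Write $z^S=\prod_{i\in S}z_i$. The indicator of $T_{S,j}$ is $4^jz^S$ plus a linear combination of monomials $z^{S'}$ with $S'\subsetneq S$. The monomials form a basis of $\mathbb R^Z$, so the numbers $\theta_S=\sum_z\varphi_zz^S$ can be prescribed freely. We choose them in order of increasing $|S|$. When $S$ is reached,
$$\sum_{z\in T_{S,j}}\varphi_z=4^j\theta_S+c_j,$$
where the $c_j$ are already fixed.

The $j$th requirement is that this number lie, modulo $2\pi$, in a given closed arc of length $2\pi/3$. While $4^j\theta_S+c_j$ runs over such an arc, $4^{j+1}\theta_S+c_{j+1}$ runs over an interval of length $2\pi+2\pi/3$. That interval contains a whole copy of the next arc. Nested intervals therefore give a $\theta_S$ meeting all the requirements. The sets $T_{S,j}$ are distinct, because their signs can be chosen independently. □

A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. The following construction is from [2]; we include the short proof.

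**Lemma 2.3** *There is a constant $L_0\ge2$ such that, for $L\ge L_0$, $D=2^L$ and $W=112^L$, some bipartite graph $\Gamma$ with $W$ vertices on each side contains at least $W^2/(4D)$ edge-disjoint induced matchings of size $D$.*

*Proof* Both sides are copies of $X=\{1,\dots,112\}^L$. Let $\zeta$ be the mean of $\|x-y\|^2$ over $X\times X$, and join $x$ to $y$ if $\bigl|\|x-y\|^2-\zeta\bigr|\le L$. The variance of $\|x-y\|^2$ is $O(L)$, so for large $L$ there are at least $W^2/2$ edges.

If $xy$ and $x'y'$ are edges with $x+y=x'+y'$, then
$$\|x-y'\|^2=\|x'-y\|^2=\tfrac12\bigl(\|x-y\|^2+\|x'-y'\|^2\bigr)-\|x-x'\|^2 .$$
Thus neither $xy'$ nor $x'y$ is an edge when $\|x-x'\|^2>2L$. The number of integer vectors of squared norm at most $2L$ is at most $e^{2L}(\sum_{j\in\mathbb Z}e^{-j^2})^L\le14^L$. Greedy coloring therefore splits the edges with a given sum into at most $14^L$ induced matchings.

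In all there are at most $(224\cdot14)^L=W^2/4^L$ matchings. Cut them into pieces of size $D$. This discards at most $DW^2/4^L\le W^2/4$ edges. □

We now combine the two lemmas.

**Lemma 2.4** *Let $L\ge L_0$ and $W=112^L$, and let $p,q\ge(W+1)^2$ be integers. There exist:*

- *a complex matrix $M=M(\varphi)$, depending on a real vector $\varphi$, with at most $2p$ columns, at most $2q$ rows, and entries of modulus at most $1$;*
- *a fixed matrix $E$ with two rows and the same column set;*
- *at least $pqL/64$ fixed pairs $(I,J)$, called tests, where $I$ lists $h+1$ columns and $J$ lists $h$ rows of $M$, for some even $h$ with $2\le h\le2^{L+1}$.*

*They have the following properties.*

(a) *Row $i$ of the submatrix $M_{J,I}$ has an entry $\omega_i$ of modulus $1$ in position $i$, the entry $-1$ in position $i+1$, and zeros elsewhere. Restricted to $I$, the rows of $E$ are the first and the last coordinate vectors.*

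(b) *Define the angle $\Phi$ of a test by $e^{\mathrm i\Phi}=\omega_1\cdots\omega_h$. For every assignment of signs $\sigma$ to the tests, some $\varphi$ gives $\sigma\cos\Phi\ge1/2$ for all tests.*

(c) *The columns are covered by fixed groups of size at most $2q$, any two of which intersect in the same set. Each list $I$ lies in one group.*

*Proof* Take $\Gamma$ and $X$ from Lemma 2.3, and put $X_*=X\cup\{*\}$. Let $\alpha$ range over $\lfloor p/W\rfloor$ values and $\beta$ over $\lfloor q/W\rfloor$ values. The columns correspond to variables $u_{\alpha x}$ for $x\in X$, and $v_{yx}$ for $y,x\in X_*$. The rows of $M$ are the linear forms
$$f_{\beta y}=\sum_\alpha\sum_{x:\,xy\in\Gamma}e^{\mathrm i\varphi(\alpha,\beta,x,y)}u_{\alpha x}-\sum_{x\in X_*}v_{yx}\qquad(y\in X),$$
$$g_{yx}=v_{yx}-\sum_\alpha u_{\alpha x}\qquad(y\in X_*,\ x\in X).$$
The rows of $E$ are $\sum_{x\in X}v_{*x}$ and $\sum_{y\in X}v_{y*}$. Group $\alpha$ consists of the $u_{\alpha x}$ together with all the $v_{yx}$.

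To specify a test, choose $\alpha$, $\beta$, one of the matchings of Lemma 2.3, and one of the subsets of that matching given by Lemma 2.2. If the subset is $\{x_1y_1,\dots,x_ty_t\}$, put
$$I=(v_{*x_1},u_{\alpha x_1},v_{y_1x_2},u_{\alpha x_2},\dots,u_{\alpha x_t},v_{y_t*}),$$
$$J=(g_{*x_1},f_{\beta y_1},g_{y_1x_2},f_{\beta y_2},\dots,f_{\beta y_t}).$$
Then (c) is clear, and (a) holds because the matching is induced. Also $\Phi=\sum_j\varphi(\alpha,\beta,x_j,y_j)$. Different choices of $\alpha$, $\beta$ and the matching involve disjoint sets of phases, so Lemma 2.2 gives (b). The number of tests is at least
$$\frac p{2W}\cdot\frac q{2W}\cdot\frac{W^2}{4D}\cdot\frac{DL}4=\frac{pqL}{64}.\qquad\square$$

Put $\nu_0=12(112^{L_0}+1)^2$. Whenever $\nu\ge\nu_0$, we take $L$ to be the largest integer with $12(112^L+1)^2\le\nu$. Then $L\ge L_0$ and $L\asymp\ell$.

**Theorem 2.5** $\operatorname{VCdim}(\mathcal C^d_{k,m})\gtrsim(k+1)(d-k)\ell$.

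*Proof* For $\nu<\nu_0$, use the bound $\operatorname{VCdim}(\mathcal C^d_{k,0})\ge(k+1)(d-k+1)$ of [1, Corollary 2.3]. Otherwise apply Lemma 2.4 with $p=\lfloor k/4\rfloor$ and $q=\lfloor(d-k)/12\rfloor$.

Since $m$ may be small, we cannot isolate $M_{J,I}$ by hiding all other rows. Instead we make the Gram matrix constant and hide the rows in $J$.

Fix $\gamma$ such that $\gamma\,\mathrm{Id}-M^*M-E^*E$ is positive definite for all $\varphi$. Its restriction to a group is the Gram matrix of a system of vectors in $\mathbb C^{2q}$. After unitary transformations, these systems agree on the common part of the groups. They then form the columns of a single matrix $M'$. In the matrix obtained by stacking $M$, $M'$ and $E$, the columns of each group are orthogonal and have squared norm $\gamma$. Put
$$H_\varphi=\{(\Lambda u,\ Mu,\ M'u,\ Eu)\},\tag{4}$$
where $u$ ranges over all complex vectors indexed by the columns. This subspace has real dimension at most $4p\le k$ and real codimension at most $8q+4\le d-k$.

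To a test $(I,J)$ we associate the following record. The entries $I$ of the first block and $J$ of the second block are missing. Both entries of the last block equal a number $s>0$, and all other entries are zero. At most $2(2^{L+2}+1)\le m$ real entries are missing.

Once the rows $J$ are removed from the stacked matrix, its columns $I$ have the positive definite Gram matrix
$$Q=\gamma\,\mathrm{Id}-M_{J,I}^*M_{J,I}.$$
By Lemma 2.1, the squared distance from the record to $H_\varphi$ tends to
$$s^2\bigl(2-(e_1+e_{h+1})^*Q^{-1}(e_1+e_{h+1})\bigr)\tag{5}$$
as $\Lambda\to\infty$.

Let $Q_0$ be the matrix $Q$ with all $\omega_i$ replaced by $1$, and let $U=\operatorname{diag}(1,\omega_1,\omega_1\omega_2,\dots,e^{\mathrm i\Phi})$. By (a), $Q=UQ_0U^*$. So the diagonal of $Q^{-1}$ does not depend on $\varphi$. The matrix $Q_0$ is tridiagonal of odd order, and its entries next to the diagonal equal $1$. Hence
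$$(Q^{-1})_{h+1,1}=\kappa e^{\mathrm i\Phi},\qquad\kappa=1/\det Q_0>0.\tag{6}$$

Thus (5) equals $s^2(\tau-2\kappa\cos\Phi)$, with $\tau$ independent of $\varphi$. This quantity is nonnegative and $\cos\Phi$ can be positive, so $\tau>0$. Choose $s=\tau^{-1/2}$. The limit becomes $1-(2\kappa/\tau)\cos\Phi$. By (b), the sets with center $H_\varphi$ and radius $1$ shatter these records, provided that $\Lambda$ is large. □

The margins in this proof are tiny. If we use only about $\mu$ rows, we can hide all the unwanted ones, and the margins become constant.

**Theorem 2.6** *Let $k,m\ge1$. There is $P\in\mathcal P$ such that, for every $n$,*
$$\mathbb E\sup_{H\in\mathcal H}|R_n(H)-R(H)|\gtrsim\min\{1,\sqrt{k\mu\ell/n}\}.$$
*It arises from a random vector in the unit ball and an independent set of missing positions.*

*Proof* We first find a unit vector $x$ and $N\gtrsim k\mu\ell$ records, all obtained by hiding entries of $x$, with the following property. For any subset of these records, some subspace has squared distance at most $1/3$ from its members and at least $2/3$ from the others.

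Suppose $\nu\ge\nu_0$. Apply Lemma 2.4 with $p=\lfloor k/4\rfloor$ and $q=\lfloor\mu/12\rfloor$, and use the subspaces $\{(\Lambda u,\Lambda Mu,Eu)\}$. Let $x$ be zero on the first two blocks and $(1,1)/\sqrt2$ on the last. For a test $(I,J)$, hide the entries $I$ of the first block and the entries *outside* $J$ of the second. This hides at most $6q\le m$ real entries.

In the limit of Lemma 2.1, $u$ is supported on $I$ and lies in the kernel of $M_{J,I}$. Then $Eu$ ranges over the complex multiples of $(1,e^{\mathrm i\Phi})$. The limiting squared distance is $(1-\cos\Phi)/2$, and (b) gives the property.

If $\nu<\nu_0$, it is enough to obtain $N=k$ and $N=\mu$ separately. Let $\sigma_i\in\{0,1\}$.

- For $N=k$, use $\{(\Lambda u,\sum_i\sigma_iu_i):u\in\mathbb R^k\}$ and $x=e_{k+1}$, and hide entry $i\le k$. The squared distance tends to $1-\sigma_i$.
- For $N=\mu$, use the line spanned by $(\Lambda\sigma_1,\dots,\Lambda\sigma_\mu,1)$ and $x=e_{\mu+1}$, and hide the first $\mu$ entries except entry $i$. The squared distance tends to $\sigma_i$.

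Now let the vector be $x$ or $0$ with equal probabilities, and choose one of the $N$ sets of missing positions independently and uniformly. Records of the zero vector have distance zero from every linear subspace. Let $n_j$ count the occurrences of the $j$th record of $x$, and put $\delta_j=n_j/n-1/(2N)$. Take the two subspaces that correspond to the set $\{j:\delta_j>0\}$ and to its complement. Their values of $R_n-R$ differ by at least $\frac13\sum_j|\delta_j|$. Hence
$$\sup_H|R_n(H)-R(H)|\ge\frac16\sum_j|\delta_j|.$$
The binomial variable $n_j$ has variance $v\asymp n/N$ and fourth central moment at most $v+3v^2$. Hölder's inequality gives $n\,\mathbb E|\delta_j|\ge v/\sqrt{1+3v}$. Summing over $j$ yields $\mathbb E\sum_j|\delta_j|\gtrsim\min\{1,\sqrt{N/n}\}$. □

## 3 Sign Sequences of Least-Squares Solutions

We use Warren's bound [18] in the form given in [8]. If $s\ge p$, then $s$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realize at most
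$$(8e\Delta s/p)^p\tag{7}$$
sign sequences in $\{-,0,+\}^s$.

With missing entries, the least-squares problems can be singular, and the distance is discontinuous in $H$. We handle this through characteristic polynomials, as was done for pseudoinverses in [5]. Write $A^+$ for the Moore–Penrose inverse, so that $A^+z$ is the minimizer of $\|Au-z\|$ of least norm.

**Theorem 3.1** *For $1\le i\le n$, let $A_i$, $z_i$, $w_i$, $c_i$ be a matrix, two vectors and a scalar whose entries are real polynomials of degree at most $6$ in the same $p$ variables. Suppose that each $A_i$ has at most $\rho$ rows or at most $\rho$ columns. If every subset of $\{1,\dots,n\}$ occurs as*
$$\{i:c_i+w_i^\top A_i^+z_i\le0\},$$
*then $n\lesssim p\log(2+\rho)$.*

*Proof* Omit the index $i$, and put
$$g(t)=\det(\mathrm{Id}+tA^\top A),\qquad f(t)=\det\bigl(\mathrm{Id}+tA^\top(A+zw^\top)\bigr).$$
Let $g_j$ and $f_j$ be the coefficients of $t^j$, and let $r=\operatorname{rank}A\le\rho$. Then $g$ has degree $r$ with $g_r>0$, and $f$ has degree at most $r$. By the formula for a rank-one update of a determinant,
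$$\frac{f(t)}{g(t)}=1+t\,w^\top(\mathrm{Id}+tA^\top A)^{-1}A^\top z\longrightarrow1+w^\top A^+z\qquad(t\to\infty).$$
Therefore $c+w^\top A^+z=(f_r+(c-1)g_r)/g_r$.

Its sign is thus determined by the signs of $g_j$ and $f_j+(c-1)g_j$ for $0\le j\le\rho$. These are $2(\rho+1)$ polynomials of degree at most $18(\rho+1)$. For $n\ge p$, the bound (7) gives $2^{n/p}\le800(\rho+1)^2\,n/p$, and the claim follows. □

As a by-product of Sect. 2, the dependence on the degree in (7) is needed even for determinants.

**Corollary 3.2** *For $s\ge2$, the largest number of minors of a real $s\times s$ matrix whose signs can be prescribed independently has order $s^2\log s$.*

*Proof* The upper bound follows from (7). For the lower bound we may assume that $s$ is large. Apply Lemma 2.4 with $p=q=\lfloor s/4\rfloor$ and $L\asymp\log s$, and write $M$ as a real matrix.

The solution of $M_{J,I}u=0$ with $u_1=1$ has $\operatorname{Re}u_{h+1}=\cos\Phi$. As a real system for $u_2,\dots,u_{h+1}$, it has determinant $1$. By Cramer's rule, $\cos\Phi$ is a fixed minor of the real matrix, up to a fixed sign. Now use (b). □

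## 4 The Upper Bounds

In this section a record may be any flat of dimension at most $m$, not necessarily parallel to the axes. The *completion* of $F$ by $H$ is the point of $F$ nearest to $H$; if there are several, we take the one of least norm. Write $\hat x_j(F,H)$ for its $j$th coordinate.

**Theorem 4.1** *We have $\operatorname{VCdim}(\mathcal C^d_{k,m})\lesssim(k+1)(d-k)\ell$. For each fixed $t\in\mathbb R$, the same bound holds for the class of sets $\{(F,j):\hat x_j(F,H)\le t\}$ indexed by the $k$-flats $H$.*

*Proof* Write $F=\{x+Bv\}$, where $B$ has at most $m$ orthonormal columns and $B^\top x=0$. Following [1], we describe $H$ either by a basis or by equations, whichever is shorter. In each case we give $A$ and $z$ such that $\operatorname{dist}(F,H)=\min_u\|Au-z\|$.

Suppose first that $k\le d/2$. Write $H=\{b+Uu\}$, where $U$ has $k$ orthonormal columns and $U^\top b=0$. If $m\le k$, take
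$$A=(\mathrm{Id}-UU^\top)B,\qquad z=(\mathrm{Id}-UU^\top)(b-x).$$
The completion is $x+BA^+z$. If $k<m$, take
$$A=(\mathrm{Id}-BB^\top)U,\qquad z=(\mathrm{Id}-BB^\top)(x-b).$$
The points of $F$ nearest to $H$ are then $x+BB^\top(b+Uu)$, where $u$ minimizes $\|Au-z\|$. The vector $(\mathrm{Id}-BB^\top)(b+Uu)$ is the same for all minimizers, and $\|b+Uu\|^2=\|b\|^2+\|u\|^2$. So the completion corresponds to $u=A^+z$.

Suppose next that $k>d/2$. Write $H=\{y:U^\top y=b\}$, where $U$ has $d-k$ orthonormal columns, and take
$$A=U^\top B,\qquad z=b-U^\top x.$$
The completion is again $x+BA^+z$.

In all cases $A$ has at most $\nu$ rows or at most $\nu$ columns, and $(U,b,r)$ has at most $3(k+1)(d-k)$ entries. Both
$$\operatorname{dist}(F,H)^2-r^2=\|z\|^2-r^2-(A^\top z)^\top A^+z$$
and $\hat x_j(F,H)-t$ have the form required in Theorem 3.1. Dropping the orthogonality conditions on $U$ and $b$ can only add sign sequences, so that theorem gives both claims. □

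Let $\xi_1,\dots,\xi_n$ be independent uniform signs. Let $\mathcal S$ be a class of subsets of $\{1,\dots,n\}$ with VC dimension at most $V$, where $V\ge1$. The entropy bound for VC classes and chaining [17, Sects. 2.2 and 2.6] give, for $0<\delta\le1$,
$$\Bigl\|\max_{S\in\mathcal S,\ |S|\le\delta n}\Bigl|\sum_{i\in S}\xi_i\Bigr|\Bigr\|_{L^2}\lesssim\sqrt{Vn\delta\log(e/\delta)}.\tag{8}$$
Empty maxima are zero. By symmetrization [17, Sect. 2.3], it follows that empirical frequencies converge uniformly over any class of VC dimension $V$, with expected error $O(\sqrt{V/n})$. All our classes are semialgebraic, so measurability causes no difficulty.

**Lemma 4.2** *The random variable*
$$Z=\max_{\emptyset\ne S\in\mathcal S}\ (|S|/n)^{-1/4}\Bigl|\sum_{i\in S}\xi_i\Bigr|$$
*satisfies $\mathbb EZ^2\lesssim Vn$.*

*Proof* Treat the sets with $2^{-j-1}<|S|/n\le2^{-j}$ together. By (8),
$$\|Z\|_{L^2}\lesssim\sqrt{Vn}\sum_{j\ge0}2^{-j/4}\sqrt{j+1}.\qquad\square$$

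**Theorem 4.3** *For $k,m\ge1$ and every $P\in\mathcal P$,*
$$\mathbb E\sup_{H\in\mathcal H}|R_n(H)-R(H)|\lesssim\min\{1,\sqrt{k\mu\ell/n}\}.$$

*Proof* All squared distances lie in $[0,4]$, which gives the constant bound. If $d-k\le m$, write
$$\operatorname{dist}(F,H)^2=\int_0^4\mathbf 1\{\operatorname{dist}(F,H)^2>t\}\,dt$$
and apply Theorem 4.1. So assume $\mu=m$. By symmetrization, it suffices to prove that, for fixed records meeting the unit ball,
$$\mathbb E_\xi\sup_{H\in\mathcal H}\Bigl|\sum_i\xi_i\operatorname{dist}(F_i,H)^2\Bigr|\lesssim\sqrt{km\ell n}.\tag{9}$$

We first remove degenerate positions. Write $F_i=\{x_i+B_iv:v\in\mathbb R^m\}$ with $\|x_i\|\le1$, allowing zero columns in $B_i$. For $\eta>0$ put
$$F_i^\eta=\{(x_i+B_iv,\ \eta v):v\in\mathbb R^m\}\subseteq\mathbb R^{d+m},$$
and identify $H$ with $H\times\{0\}$. For every $H$, the directions of $F_i^\eta$ and $H$ together span a space of dimension exactly $k+m$. Moreover,
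$$\operatorname{dist}(F_i^\eta,H)^2=\min_v\bigl(\operatorname{dist}(x_i+B_iv,H)^2+\eta^2\|v\|^2\bigr).$$
This is at most $4$ and tends to $\operatorname{dist}(F_i,H)^2$ as $\eta\to0$. The supremum of a pointwise limit is at most the lower limit of the suprema. It is therefore enough to prove (9) for the $F_i^\eta$, with a constant independent of $\eta$. We now drop the superscript.

Let $G$ be a $(k+m+1)\times(d+m)$ matrix with independent standard normal entries. Fix $H$, and put $D_i=\operatorname{dist}(GF_i,GH)^2$. The difference set $F_i-H$ has the form $z+Y$, where $Y$ is a linear space of dimension $k+m$, $z\perp Y$ and $\|z\|=\operatorname{dist}(F_i,H)$. Almost surely $GH$ is a $k$-flat and $GY$ is a hyperplane. The Gaussian vector $Gz$ is independent of $GY$. Hence
$$D_i\ \text{ has the law of }\ \operatorname{dist}(F_i,H)^2\,g^2,\qquad g\sim N(0,1).\tag{10}$$

Let $\mathcal S_G$ consist of the sets $\{i:\operatorname{dist}(GF_i,H')^2>t\}$, for all $k$-flats $H'\subseteq\mathbb R^{k+m+1}$ and all $t\ge0$. These flats have codimension $m+1$. By Theorem 4.1, $\mathcal S_G$ has VC dimension $O(km\ell)$. Let $Z_G$ be the variable of Lemma 4.2 for this class. It does not depend on $H$.

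Put $S_t=\{i:D_i>t\}$. By (10), $\mathbb E_G|S_t|/n\le\Pr(4g^2>t)$. For fixed signs, (10) and the inequalities of Cauchy–Schwarz and Jensen give
$$\begin{aligned}
\Bigl|\sum_i\xi_i\operatorname{dist}(F_i,H)^2\Bigr|
&=\Bigl|\mathbb E_G\int_0^\infty\sum_{i\in S_t}\xi_i\,dt\Bigr|
\le\int_0^\infty\mathbb E_G\bigl[Z_G\,(|S_t|/n)^{1/4}\bigr]\,dt\\
&\le(\mathbb E_GZ_G^2)^{1/2}\int_0^\infty\Pr(4g^2>t)^{1/4}\,dt .
\end{aligned}$$
The last integral is an absolute constant. Take the supremum over $H$, average over the signs, and apply Jensen's inequality and Lemma 4.2. This proves (9). □

## 5 Discussion and Future Work—Learning the Subspace and the Missing Entries

By Theorem 4.3, a flat that minimizes $R_n$ over $\mathcal H$ to within $1/n$ has expected excess risk $O(\sqrt{k\mu\ell/n})$. A lower bound for uniform convergence does not exclude a much better learning rule, so we now consider arbitrary rules. We use the following form of Assouad's argument.

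**Lemma 5.1** *Let $P_0$ give mass $\theta/(2N)$ to each of $2N$ disjoint events $A_j^\pm$, and put $\varepsilon=\min\{1/2,\sqrt{N/(6n\theta)}\}$. For $\sigma\in\{\pm1\}^N$, let $P_\sigma$ have density $1\pm\varepsilon\sigma_j$ on $A_j^\pm$, and $1$ elsewhere, with respect to $P_0$. For any statistics $g_1,\dots,g_N\in[-1,1]$ of $n$ samples, some $\sigma$ satisfies*
$$\mathbb E_\sigma\frac1N\sum_j(1-\sigma_jg_j)\ge\frac12 .$$

*Proof* If two sign vectors differ only at $j$, the relative entropy between the laws of the sample is
$$\frac{n\theta\varepsilon}N\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3n\theta\varepsilon^2}N\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So the average of $\mathbb E_\sigma\sigma_jg_j$ over the two vectors is at most $1/2$. Now average over $\sigma$ and $j$. □

**Theorem 5.2** *Let $k,m\ge1$ and $d\ge2k$. For every rule that computes a $k$-flat $\hat H$ from $n$ records, there is $P\in\mathcal P$ such that*
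$$\mathbb ER(\hat H)-\inf_{H\in\mathcal H}R(H)\gtrsim\min\Bigl\{\frac1\ell,\sqrt{\frac{k\mu}{\ell^3n}}\Bigr\}.$$

*Proof* We construct many subspaces that are all optimal for one distribution, and then perturb that distribution.

*A block.* For an integer $w\ge1$, put $S=\lceil\log_2(2(w-1)^2+1)\rceil$ and $K=w(2S+1)$. Choose the largest $w$ with $K\le\nu$. Then $w\gtrsim\nu/\ell$.

Let $0\le i,j<w$, let $\sigma_{ji}$ be signs, and let $t>0$. Take the $K$ real variables $u_{i,0},\dots,u_{i,S}$ and $v_{j,1},\dots,v_{j,S}$, and define
$$v_{j,0}=\sum_i\sigma_{ji}\,t^{(j-i)^2-(w-1)^2}u_{i,S}.$$
A block is a linear map $\mathbb R^K\to\mathbb R^{2K}$. Its coordinates are the *inputs* $u_{i,0}$, the *outputs* $v_{j,S}$, and the pairs of *switches*
$$\Lambda(y_{h+1}-y_h),\qquad\Lambda(y_{h+1}-t^{2^h}y_h)\qquad(0\le h<S),$$
where $y$ runs over the $2w$ sequences $u_i$ and $v_j$.

Observe one switch of each pair as zero, and hide the other. As $\Lambda\to\infty$, this enforces $y_S=t^cy_0$ for any chosen integer $c\in[0,2(w-1)^2]$. For $0\le s<w$, *pattern $s$* chooses
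$$c=2si\ \text{ for }u_i,\qquad c=s^2-2sj+(w-1)^2\ \text{ for }v_j,$$
and observes all inputs and outputs. It observes $K+w$ coordinates, and these determine all $K$ variables.

The resulting map from inputs to outputs has entries $\sigma_{ji}t^{(j-i-s)^2}$. As $t\to0$, only the entries with $j=i+s$ survive. For such $i$ and $j$, consider the two records given by
$$(e_i\pm e_j')/\sqrt2\tag{11}$$
under pattern $s$, where $e_i$ and $e_j'$ are the input and output coordinate vectors. Let first $\Lambda\to\infty$ and then $t\to0$. The squared distance to the image of the block tends to $0$ for the sign $\sigma_{ji}$, and to $1$ for the other sign. Over all patterns there are $w(w+1)/2$ such pairs. For each pattern, complete its vectors (11) by coordinate vectors to an orthonormal basis of the observed coordinate space.

*Many blocks.* If $k\ge\mu$, put $a=\lfloor k/K\rfloor$ and $b=1$. Otherwise put $a=1$ and $b=\lfloor(\mu/K+1)/2\rfloor$. In both cases,
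$$a\ge\frac k{2\nu},\qquad ab\ge\frac{\max\{k,\mu\}}{3\nu},\qquad K(2b-1)\le m,\qquad aK(2b-1)\le d-k.$$
Form $a$ groups of $2Kb$ coordinates. In each group, apply $b$ blocks, each with its own signs, to the same $K$ variables. Add a last group of $k-aK$ free coordinates. The direct sum is a $k$-dimensional subspace $H_\sigma$. It uses at most $d$ coordinates, and any others are set to zero.

Define $P_0$ as follows. Choose a block index $\beta\le b$ and a pattern $s$ uniformly. Take the basis above for block $\beta$ of each of the $a$ groups, together with the coordinate basis of the last group. Choose one of these $k+aw$ vectors uniformly, and give it a random sign. If it belongs to one of the $a$ groups, use pattern $s$ on its block and hide the other blocks of that group. Observe everything else. At most $K(2b-1)\le m$ entries are missing.

*Optimality under $P_0$.* Let $H$ be any $k$-dimensional linear subspace, and fix $\beta$ and $s$. Consider a group $C$, and let $\Omega$ be the set of coordinates observed in its records. Let $\Pi$ be the orthogonal projection onto $H$, and $\Pi_\Omega$ that onto the image of $H$ in $\mathbb R^\Omega$.

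Every $i\notin C$ lies in $\Omega$. Hiding entries cannot increase distances, so $\|\Pi_\Omega e_i\|\ge\|\Pi e_i\|$ for these $i$. Thus
$$\sum_{i\in C\cap\Omega}\|\Pi_\Omega e_i\|^2\le k-\sum_{i\notin C}\|\Pi e_i\|^2=\sum_{i\in C}\|\Pi e_i\|^2 .$$
The left side is the sum of $1-\operatorname{dist}^2$ over the basis records of the group. Summing over the groups shows that the risk under $P_0$ satisfies
$$R^0(H)\ge1-\frac k{k+aw}.$$
Every $H_\sigma$ attains equality, since it is a direct sum over the groups and the observed coordinates determine its variables.

*The perturbation.* There are $N=abw(w+1)/2\gtrsim k\mu/\ell^2$ pairs (11). Their total mass is
$$\theta=\frac{a(w+1)}{k+aw}\gtrsim\frac1\ell .$$
Apply Lemma 5.1 to these pairs, placing a record and its negative in the same event. Each $P_\sigma$ is symmetric about the origin, so translating $\hat H$ to pass through the origin does not increase its risk. We may therefore assume that $\hat H$ is linear.

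Let $g_j(H)\in[-1,1]$ be the squared distance from $H$ of the minus record of pair $j$, less that of the plus record. The risk under $P_\sigma$ is
$$R^0(H)-\frac{\varepsilon\theta}{2N}\sum_j\sigma_jg_j(H).$$
The subspace $H_\sigma$ minimizes $R^0$, and $\sigma_jg_j(H_\sigma)\to1$ in the limit above. Hence the excess risk of $\hat H$ is at least $\frac{\varepsilon\theta}{2N}\sum_j(1-\sigma_jg_j(\hat H))$. For some $\sigma$, its expectation is at least $\varepsilon\theta/4\gtrsim\min\{\theta,\sqrt{N\theta/n}\}$. □

A fitted subspace is often used to fill in the missing entries. In this problem, a sample is a triple $(F,j,y)$, where $F$ is a record with at most $m$ missing entries, $j$ is a missing position, and $y\in[-1,1]$ is the value to be predicted. A predictor is any function $g(F,j)\in[-1,1]$, and its error is $\operatorname{err}(g)=\mathbb E|g(F,j)-y|$. Let $g_H(F,j)$ be $\hat x_j(F,H)$ clipped to $[-1,1]$.

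**Theorem 5.3** *For $k,m\ge1$ and every $n\ge1$,*
$$\inf_{\hat g}\ \sup\ \Bigl(\mathbb E\operatorname{err}(\hat g)-\inf_H\operatorname{err}(g_H)\Bigr)\asymp\min\Bigl\{1,\sqrt{\frac{k(d-k)\ell}n}\Bigr\}.$$
*Here $\hat g$ is any predictor computed from $n$ samples, the supremum is over all distributions of $(F,j,y)$, and $H$ ranges over all $k$-flats. The lower bound holds already for records meeting the unit ball.*

*Proof* We have
$$|g_H(F,j)-y|=\int_{-1}^1\bigl|\mathbf 1\{\hat x_j(F,H)\le t\}-\mathbf 1\{y\le t\}\bigr|\,dt.$$
Symmetric difference with a fixed set preserves VC dimension. By Theorem 4.1, the empirical errors of the $g_H$ therefore converge uniformly at the stated rate. Minimizing the empirical error to within $1/n$ gives the upper bound.

For the lower bound, we find $N\gtrsim k(d-k)\ell$ pairs $(F,j)$ on which the $g_H$ realize every vector in $\{\pm1\}^N$.

If $\nu<\nu_0$, take $H=\{(\Lambda u,Mu):u\in\mathbb R^k\}$ with $M\in\{\pm1\}^{(d-k)\times k}$. Hide entry $j\le k$ of the vector $e_{k+i}$. By Lemma 2.1, $\hat x_j/\Lambda\to M_{ij}/(d-k)$. So the clipped prediction is $M_{ij}$ for large $\Lambda$.

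If $\nu\ge\nu_0$, take the subspaces (4) and the records used with them, but with $(1,0)$ in the last block. Ask for the real part of the first-block entry indexed by the last column of $I$. By Lemma 2.1 and (6), its completed value divided by $\Lambda$ tends to $\kappa\cos\Phi$. Lemma 2.4(b) then gives every vector of signs.

Let $P_0$ choose one of the $N$ pairs and a value $y=\pm1$ uniformly, and apply Lemma 5.1 with $\theta=1$. Under $P_\sigma$, a predictor with values $g_1,\dots,g_N$ has error $1-\frac\varepsilon N\sum_i\sigma_ig_i$, while some $g_H$ has error $1-\varepsilon$. So for some $\sigma$ the expected excess error is at least $\varepsilon/2$. □

Fitting the observed entries and predicting the missing ones thus have different sample complexities. For bounded data with one missing entry, $O(k/\varepsilon^2)$ samples suffice for the first task. For small $\varepsilon$, the second needs on the order of $k(d-k)/\varepsilon^2$.

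Two questions remain for the first task. One is the exact power of $\ell$ in the minimax excess risk, which Theorems 4.3 and 5.2 leave open. The other concerns the mechanism that selects the missing positions. In Theorem 5.2 these positions depend on the vector. When they are independent of it, uniform convergence is no faster, by Theorem 2.6, but we do not know whether some learning rule is.
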